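# Mass lumping beyond order four for elliptic control problems with regular kinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mass-lumped finite element method of degree $k$ for a control constrained elliptic problem on a convex polygon is analyzed. For meshes with $O(h^{-2})$ triangles, the known error estimates end at the order $h^4|\ln h|^{1/2}$. We suppose that the gradient of the adjoint state does not vanish on the kinks of the control, and that the solution is piecewise smooth up to corner singularities. The second property follows from the first for smooth targets and interior kinks. Our main result is the order $h^{\min\{k+1,8\}}$ for $k\ge4$. The scheme is unchanged, but the kinks are enclosed in a layer of thin straight triangles, which is located by two preliminary solves. On locally refined bisection meshes without such a layer, we prove the order $h^5$ for $k\ge4$ under a non-resonance condition, which holds for kinks of nonzero curvature. An example shows that the exponent $5$ is sharp.

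**Key words.** optimal control, control constraints, mass lumping, anisotropic meshes, exponential sums, a priori error estimates.

**AMS Subject Classifications.** 49M25, 65N15, 65N30

## 1 Introduction

Pointwise bounds produce kinks in an optimal control, and these kinks restrict the accuracy of its discretization. One obtains the order $h$ for piecewise constant controls, see Falk [1973], the order $h^{3/2}$ for piecewise linear ones, see Rösch [2006], and the order $h^2$ after postprocessing, see Meyer and Rösch [2004]. Sevilla and Wachsmuth [2010] reach $h^3$ with the variational discretization of Hinze [2005], by integrating exactly over regions bounded by conics. The adaptive method of Schneider and Wachsmuth [2016] shows the same accuracy in terms of the number of unknowns. Exponential rates are available for boundary control in the plane, where the kinks are isolated points, see Wachsmuth and Wurst [2016].

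For a fully discrete treatment of distributed controls, the best estimate known to us is Theorem 5.1 of Rösch and Wachsmuth [2017]. They use mass-lumped elements of degree $k$ on shape regular meshes, with cells of size $h_{\rm bad}$ at the kinks and of size at most $h$ elsewhere. Apart from an interpolation error of the state, their bound for the error norms is
$$c\,\big(h^{k+1}+(1+|\ln h|)^{1/2}\,h_{\rm bad}^2\big).$$
A budget of $O(h^{-2})$ cells permits $h_{\rm bad}=h^2$. Hence this bound ends at order four, whatever the degree.

We keep the scheme and the budget. First we remove the logarithm. For regular kinks, in the sense of assumption (R) in Section 4.2, we then raise the order in two ways.

- We cut the cells at a kink along two polygonal lines. For $k\ge4$ this gives the order $\min\{k+1,8\}$. No condition on the curvature of the kinks or on the structure of the mesh is needed.
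- We use no cuts, but take the cells at the kinks from a uniform refinement of a fixed coarse mesh. Under a non-resonance condition, $h_{\rm bad}^2$ improves to $h_{\rm bad}^{5/2}$. This exponent is sharp, and it gives the order $\min\{k+1,5\}$.

Several ingredients have predecessors. The basic estimate, the two mesh sizes and the first two steps of our algorithm are adapted from Rösch and Wachsmuth [2017]. Corner singularities are treated by grading, as suggested there and as in Apel et al. [2007]. Polygonal interface approximations and thin subcells are familiar from interface problems, see Li et al. [2010], Frei and Richter [2014]. The gain of half an order from curvature comes from lattice point theory, and Zhong et al. [2023] use it for quadrature on Cartesian grids. Averaging over translations and over orientations of a lattice appears in Kendall [1948] and Colin de Verdière [1977], respectively.

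Our model problem is
$$\begin{aligned}\text{Minimize}\quad&\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\\ \text{s.t.}\quad&-\Delta y+y=u\ \text{ in }\Omega,\qquad\partial_ny=0\ \text{ on }\partial\Omega,\\ \text{and}\quad&u_a\le u\le u_b.\end{aligned}\tag{P}$$
Here $\Omega\subset\mathbb R^2$ is a convex polygon, $\|\cdot\|$ is the norm of $L^2(\Omega)$, $y_d\in C(\bar\Omega)$, $\alpha>0$, and $u_a<u_b$ are real numbers.

## 2 Motivation

Let $a(\cdot,\cdot)$ be the inner product of $H^1(\Omega)$, and let $\Pi$ be the projection onto $[u_a,u_b]$. By convexity of $\Omega$, the solution operator $S$ of the state equation is bounded from $L^2(\Omega)$ to $H^2(\Omega)$. The solution of (P) is characterized by
$$\bar y=S\bar u,\qquad\bar p=S(y_d-\bar y),\qquad\bar u=\Pi(g),\qquad g:=\bar p/\alpha.\tag1$$
The kinks lie in $\Gamma:=\{x\in\bar\Omega:g(x)\in\{u_a,u_b\}\}$. The letter $t$ always stands for one of the two bounds.

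Let $\mathcal T$ be a conforming triangulation of $\Omega$, and let $V_h$ be a Lagrange finite element space on $\mathcal T$ with nodal interpolation $I_h$. We write
$$Q(\phi):=\int_\Omega I_h\phi\,\mathrm dx,\qquad E_T(\phi):=\int_T(\phi-I_h\phi)\,\mathrm dx,\qquad\|v\|_{M_L}^2:=Q(v^2).$$
The scheme of Rösch and Wachsmuth [2017] seeks $y_h,u_h\in V_h$ which solve
$$\begin{aligned}\text{Minimize}\quad&\tfrac12\|y_h-I_hy_d\|^2+\tfrac\alpha2\|u_h\|_{M_L}^2\\ \text{s.t.}\quad&a(y_h,v)=Q(u_hv)\quad\forall v\in V_h,\\ \text{and}\quad&u_a\le u_h\le u_b\ \text{ in all nodes}.\end{aligned}\tag{P$_h$}$$
With the Galerkin approximation $S_h$ of $S$, its solution satisfies
$$\bar p_h=S_h(I_hy_d-\bar y_h),\qquad\bar u_h=I_h\Pi(\bar p_h/\alpha).\tag2$$
In nodes of weight zero, (2) serves as the definition of $\bar u_h$.

Let us explain where accuracy can be gained. Near $\Gamma$, the control deviates from a polynomial by $O(h_{\rm bad})$ on cells of total area $O(h_{\rm bad})$. This leads to the term $h_{\rm bad}^2$. Both factors depend only on the *width* of the cells across $\Gamma$, and a smooth curve fits into straight cells of length $h_{\rm bad}$ and width $O(h_{\rm bad}^2)$. This suggests the bound $h_{\rm bad}^4$. To prove it, we need an analysis without angle conditions, and we must show that the thin cells also resolve the singularity of the state. The second source of accuracy is that the errors $E_T(\bar u)$ have varying signs.

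## 3 A basic estimate without angle conditions

We make three assumptions on the element.

- The space $V_h$ is generated by affine copies of one continuous Lagrange element, which is invariant under permutations of the vertices. Its local polynomial space contains $P_k$, where $k\ge2$.
- The local nodal basis functions have nonnegative integrals.
- We have $E_T(qv)=0$ for all $q\in P_{k-2}$ and $v\in V_h$.

The last condition is that of Geevers et al. [2018]. It is weaker than the exactness required by Rösch and Wachsmuth [2017]. Such elements have been constructed for $k=2,\dots,8$, see the overview in Mulder [2026]. Those of degrees $7$ and $8$ were found numerically, see Cui et al. [2017].

Put $d_j(\phi,T):=\min_{q\in P_j}\|\phi-q\|_{L^\infty(T)}$. For $v\in V_h$ and $\phi\in C(T)$, transformation to the reference triangle gives
$$\|v\|_{M_L}\le c\|v\|,\qquad|E_T(\phi v)|\le c\,d_{k-2}(\phi,T)\|v\|_{L^1(T)},\qquad\|\phi-I_h\phi\|_{L^\infty(T)}\le c\,d_k(\phi,T).\tag3$$
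No derivatives occur here, so $c$ does not depend on the shape of the cells.

We define $\tilde y\in V_h$ by $a(\tilde y,v)=Q(\bar uv)$ for all $v\in V_h$, and we set $\tilde p:=S_h(I_hy_d-\bar y)$. The following is a variant of [Rösch and Wachsmuth, 2017, Theorem 3.2].

**Theorem 3.1.** *On every triangulation,*
$$\alpha\|I_h\bar u-\bar u_h\|_{M_L}^2+\|\bar y-\bar y_h\|^2+\|\tilde y-\bar y_h\|^2\le\|\bar y-\tilde y\|^2+\alpha^{-1}\|I_h\bar p-\tilde p\|_{M_L}^2.$$

*Proof.* Let $d=\bar u_h-I_h\bar u$. By (1) and (2), we have $\alpha d^2\le(\bar p_h-\bar p)d$ in every node. The weights are nonnegative, so
$$\alpha\|d\|_{M_L}^2\le Q((\bar p_h-\tilde p)d)+Q((\tilde p-I_h\bar p)d).$$
Since $\bar p_h-\tilde p=S_h(\bar y-\bar y_h)$, the first term equals
$$a(\bar y_h-\tilde y,\bar p_h-\tilde p)=(\bar y-\bar y_h,\bar y_h-\tilde y)=\tfrac12\big(\|\bar y-\tilde y\|^2-\|\bar y-\bar y_h\|^2-\|\tilde y-\bar y_h\|^2\big).$$
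Young's inequality for the second term finishes the proof. □

## 4 Estimates for the state and adjoint equations

From now on, the meshes have the following properties.

- There is a conforming, shape regular *parent mesh* $\mathcal T^0=\mathcal T_{\rm good}\cup\mathcal T_{\rm bad}$ with cell diameters $h_T\le h$.
- On each good cell, $\bar u$ coincides with $g$, $u_a$ or $u_b$.
- The bad cells have diameter at most $h_{\rm bad}$, where $h^2\le h_{\rm bad}\le h$. Their union $\Omega_{\rm bad}$ has area at most $c\,h_{\rm bad}$.
- The mesh $\mathcal T$ arises from $\mathcal T^0$ by subdividing bad cells only. The case $\mathcal T=\mathcal T^0$ is included.

Throughout, $h$ is sufficiently small. Constants may depend on the problem, on the element and on the constants in the hypotheses. They do not depend on the mesh sizes or on the angles of the subcells. We write $I^{(j)}$ for the standard interpolation of degree $j$ on $\mathcal T^0$, and $R_h$ for the $a$-orthogonal projection onto $V_h$. The error to be estimated is
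$$\mathrm{err}:=\|I_h\bar u-\bar u_h\|_{M_L}+\|\bar u-\Pi(\bar p_h/\alpha)\|+\|\bar y-\bar y_h\|+\|\bar p-\bar p_h\|.$$

### 4.1 Reduction to the cells at the kinks

Let $\|f\|\le1$, and put $w=Sf$, $w_h=S_hf$ and $w_1=I^{(1)}w$. Since $w_1\in V_h$, Céa's lemma and the Aubin–Nitsche argument give
$$\|w\|_{H^2(\Omega)}+\|w_1\|_{H^1(\Omega)}\le c,\qquad\|w-w_h\|+\|w-w_1\|+h\|w_h-w_1\|_{H^1(\Omega)}\le ch^2.\tag4$$
Hence every measurable set $D\subset\Omega$ satisfies
$$\|w_h\|_{L^1(D)}\le|D|\,\|w\|_{L^\infty(\Omega)}+c|D|^{1/2}h^2\le c(|D|+h^4).\tag5$$
We introduce an approximation term and a kink term,
$$\begin{aligned}\eta&:=h\sum_{\phi\in\{\bar y,\bar p\}}\min_{v\in V_h}\|\phi-v\|_{H^1(\Omega)}+\sum_{\phi\in\{\bar y,\bar p,y_d\}}\|\phi-I_h\phi\|+\sum_{j=k-2}^kh^{k-j}\Big(\sum_{T\in\mathcal T_{\rm good}}|T|\,d_j(\bar u,T)^2\Big)^{1/2},\\ \kappa&:=\sup_{\|f\|\le1}\Big|\sum_{T\in\mathcal T,\ T\subset\Omega_{\rm bad}}E_T(\bar u\,S_hf)\Big|.\end{aligned}$$

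**Lemma 4.1.** *We have*
$$\mathrm{err}+\|I_h\bar y-\bar y_h\|+\|\tilde y-\bar y_h\|\le c(\eta+\kappa).$$
*If $\bar p$ is Lipschitz continuous, then $\kappa\le c\,h_{\rm bad}^2$.*

*Proof.* By duality, $\|\bar y-R_h\bar y\|+\|\bar p-R_h\bar p\|\le c\eta$. From $\tilde p=R_h\bar p+S_h(I_hy_d-y_d)$ and (3) we get
$$\|\bar p-\tilde p\|+\|I_h\bar p-\tilde p\|_{M_L}\le c\eta.$$
For the state we use
$$(R_h\bar y-\tilde y,f)=a(R_h\bar y-\tilde y,w_h)=\sum_{T\in\mathcal T}E_T(\bar uw_h).$$
On a good cell with vertex $x_T$, we split $w_h=(w_h-w_1)+(w_1-w(x_T))+w(x_T)$. Estimate (3) and the exactness on $P_k$ yield
$$|E_T(\bar uw_h)|\le c\big(d_{k-2}(\bar u,T)\|w_h-w_1\|_{L^1(T)}+h\,d_{k-1}(\bar u,T)\|\nabla w_1\|_{L^1(T)}+d_k(\bar u,T)|T|\big).$$
By (4) and the Cauchy–Schwarz inequality, these terms sum to at most $c\eta$. Thus $\|\bar y-\tilde y\|\le c(\eta+\kappa)$. The first claim now follows from Theorem 3.1, from $\|\bar p_h-\tilde p\|\le\|\bar y-\bar y_h\|$ and from the Lipschitz continuity of $\Pi$.

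If $\bar p$ is Lipschitz, then $d_0(\bar u,T)\le ch_{\rm bad}$ in $\Omega_{\rm bad}$. The second claim follows from (3) and (5). □

### 4.2 Regular kinks

Let $r(x)$ be the distance from $x$ to the corners of $\Omega$. The higher orders require the following assumption.

**(R)** *We have $y_d\in C^{k+1}(\bar\Omega)$, $\bar y,\bar p\in C^1(\bar\Omega)$, and $\nabla\bar p\ne0$ on $\Gamma$. Away from $\Gamma$ and the corners, $\bar y$ and $\bar p$ are of class $C^{k+1}$, and*
$$|D^j\bar y|+|D^j\bar p|\le c\,r^{1-j},\qquad1\le j\le k+1.$$
*Near each point of $\Gamma$, and on either side of $\Gamma$, they are restrictions of $C^{k+1}$ functions.*

For smooth targets and interior kinks, only the condition on the gradient is a restriction.

**Lemma 4.2.** *Let $y_d\in C^\infty(\bar\Omega)$, $\Gamma\cap\partial\Omega=\emptyset$ and $\nabla\bar p\ne0$ on $\Gamma$. Then (R) holds for every $k$.*

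*Proof.* On a convex polygon, bounded right-hand sides give solutions in $W^{2,q}(\Omega)\subset C^1(\bar\Omega)$ for some $q>2$, see [Grisvard, 1985, Section 4.4]. Off $\Gamma$, the control is locally constant or equal to $\bar p/\alpha$. There, $(\bar y,\bar p)$ solves a linear elliptic system with smooth data, so it is smooth up to the open edges.

Near a corner $x_c$, consider the functions $\xi\mapsto(\phi(x_c+\rho\xi)-\phi(x_c))/\rho$ for $\phi\in\{\bar y,\bar p\}$. On a fixed annular sector they are bounded uniformly in $\rho$, and they solve such a system with uniformly smooth data. Local Schauder estimates give the weighted bounds.

Near $\Gamma$ we use the classical regularity for transmission problems. It follows from Agmon et al. [1964] by flattening $\Gamma$ and reflecting one side, and it reads as follows. Let $\Gamma$ be of class $C^{m,\theta}$, where $m\ge2$ and $0<\theta<1$. If $\phi\in C^1$ and $\Delta\phi-\phi$ is $C^{m-2,\theta}$ up to $\Gamma$ from both sides, then $\phi$ is $C^{m,\theta}$ up to $\Gamma$ from both sides.

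Suppose that $\bar p$ is $C^{m,\theta}$ from both sides, which is true for $m=2$ by interior regularity. Then $\Gamma$ is of class $C^{m,\theta}$, because $\nabla\bar p\ne0$. We apply the quoted result to $\bar y$, and then to $\partial_i\bar p$, which satisfies $(\Delta-1)\partial_i\bar p=\partial_i(\bar y-y_d)$. Hence $\bar p$ is $C^{m+1,\theta}$ from both sides, and induction completes the proof. □

Let us collect some consequences of (R). By the Neumann condition, $\Gamma$ avoids the corners and can meet $\partial\Omega$ only at right angles. Thus it consists of finitely many disjoint $C^{k+1}$ curves. For small $\rho$, the set $\{|g-t|\le\rho\}$ lies within distance $c\rho$ of $\Gamma$ and has area at most $c\rho$.

Let $\nu=\nabla g/|\nabla g|$, and let $[\cdot]$ be the jump across $\Gamma$ in the direction $\nu$. Suppose that $\phi\in C^{j-1}$ is $C^j$ from both sides, $j\ge2$. Tangential differentiation shows that $[D^j\phi]=\lambda\nu^{\otimes j}$ with a scalar $\lambda$, and then $[D^{j-2}\Delta\phi]=\lambda\nu^{\otimes(j-2)}$. The equations for $\bar y$ and $\bar p$ therefore imply $\bar y\in C^2$ and $\bar p\in C^3$ near $\Gamma$, and
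$$[D^3\bar y]=6\beta\,(\nabla g)^{\otimes3},\qquad\beta:=\mp\frac1{6|\nabla g|^2}.\tag6$$
The upper sign belongs to $t=u_a$. In particular, $\bar y,\bar p\in W^{3,\infty}$ near $\Gamma$, and $\bar p\in W^{4,\infty}$ there if $k\ge3$.

Together with (R) we use a mesh condition, in which $r_T:=\min_Tr$.

**(G)** *The bad cells lie within distance $c\,h_{\rm bad}$ of $\Gamma$, and every $T\in\mathcal T^0$ satisfies $h_T\le c\,h\max\{r_T,h^{k+1}\}^{k/(k+1)}$.*

**Lemma 4.3.** *Let (R) and (G) hold, and let $\phi\in\{\bar y,\bar p\}$. Then*
$$d_j(\phi,T)\le ch^{j+1}\quad(T\in\mathcal T_{\rm good},\ 0\le j\le k),\qquad\|\phi-I^{(k)}\phi\|_{H^1(\Omega\setminus\Omega_{\rm bad})}\le ch^k.$$
*Moreover, $\eta\le c(h^{k+1}+h\,h_{\rm bad}^{5/2})$.*

*Proof.* The interior of a good cell does not meet $\Gamma$. If $r_T>h^{k+1}$, then $r\le cr_T$ on $T$. Taylor's formula gives
$$d_j(\phi,T)\le ch_T^{j+1}r_T^{-j}\le ch^{j+1},\qquad|\nabla(\phi-I^{(k)}\phi)|\le ch_T^kr_T^{-k}\le ch^kr^{-k/(k+1)},$$
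and the last weight is square integrable. The other good cells lie within distance $ch^{k+1}$ of a corner. For them, the Lipschitz continuity of $\phi$ suffices.

In $\Omega_{\rm bad}$, the $W^{3,\infty}$ regularity gives $|\phi-I_h\phi|+|\phi-I^{(k)}\phi|\le ch_{\rm bad}^3$ and $|\nabla(\phi-I^{(k)}\phi)|\le ch_{\rm bad}^2$. Together with (3) and $|\Omega_{\rm bad}|\le ch_{\rm bad}$, this bounds $\eta$. □

### 4.3 Meshes with a thin layer

Let $h_{\rm bad}^2\le\delta\le h_{\rm bad}$, and let all bad cells have diameter at least $h_{\rm bad}/c$. Suppose that $\psi$ is continuous and piecewise linear on $\mathcal T^0$, with
$$|\psi-g|\le\delta\ \text{ in }\Omega_{\rm bad},\qquad|\psi-t|>\delta\ \text{ on all good cells, for }t\in\{u_a,u_b\}.\tag7$$
We cut each bad cell along the lines $\psi=t\pm\delta$ and triangulate the convex pieces by diagonals. The result $\mathcal T$ is called a *layer mesh*. It is conforming because $\psi$ is continuous. Each parent cell has a bounded number of subcells, whose angles may be arbitrary.

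**Theorem 4.4.** *Let $k\ge4$, and let (R) and (G) hold. On a layer mesh, we have*
$$\kappa\le c\,\delta^2,\qquad\eta\le c\big(h^{k+1}+h\,h_{\rm bad}^{3/2}\,\delta\big),$$
*with $c$ independent of $\delta$ and $\psi$.*

*Proof. Step 1: the kink term.* Let $D$ be the union of the subcells on which $|\psi-t|\le\delta$ for one of the bounds. On such a subcell, $|\bar u-t|\le|g-t|\le2\delta$. Hence $d_0(\bar u,T)\le2\delta$ there, and $|D|\le c\delta$.

On every other subcell, (7) shows that neither $g-u_a$ nor $g-u_b$ changes sign. There $\bar u$ is constant or equal to $g$, so $d_2(\bar u,T)\le ch_{\rm bad}^3$. Since $k-2\ge2$, the estimates (3) and (5) give
$$\kappa\le c\,\delta(\delta+h^4)+c\,h_{\rm bad}^3(h_{\rm bad}+h^4)\le c\,\delta^2.$$

*Step 2: a discrete singular function.* We extend $\beta$ from $\Gamma$ to a Lipschitz function on $\bar\Omega$ and set
$$z:=(I^{(1)}\beta)\sum_{t\in\{u_a,u_b\}}(\psi-t-\delta)_+^3.$$
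This function is continuous and piecewise of degree at most four on $\mathcal T$. Hence $z\in V_h$. We claim that on each bad parent cell $T$,
$$\bar y-z=q+\zeta,\qquad q\in P_4,\qquad|\zeta|+h_{\rm bad}|\nabla\zeta|\le c\,h_{\rm bad}^2\,\delta.\tag8$$

Choose $x_T\in\Gamma$ within distance $ch_{\rm bad}$ of $T$, and let $t=g(x_T)$. The summand of $z$ for the other bound is a polynomial on $T$. On either side of $\Gamma$, the function
$$Y:=\bar y-\beta(x_T)(g-t)_+^3$$
is the restriction of a $C^4$ function. By (6), these two functions have the same cubic Taylor polynomial $q_0$ at $x_T$. Therefore
$$|Y-q_0|+h_{\rm bad}|\nabla(Y-q_0)|\le ch_{\rm bad}^4\quad\text{on }T.$$

An inverse estimate for $\psi-I^{(1)}g$ on the parent cell gives $|\nabla(\psi-g)|\le c\delta/h_{\rm bad}$. The functions $g-t$ and $\psi-t-\delta$ are $O(h_{\rm bad})$ on $T$, and they differ by at most $2\delta$. Moreover, $|I^{(1)}\beta-\beta(x_T)|\le ch_{\rm bad}$ and $|\nabla I^{(1)}\beta|\le c$. By the product rule,
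$$\beta(x_T)(g-t)_+^3-(I^{(1)}\beta)(\psi-t-\delta)_+^3$$
is bounded by $c(h_{\rm bad}^4+h_{\rm bad}^2\delta)$, and its gradient by $c(h_{\rm bad}^3+h_{\rm bad}\delta)$. Since $h_{\rm bad}^2\le\delta$, this proves (8).

*Step 3: the approximation term.* Let $v:=z+I^{(k)}(\bar y-z)\in V_h$. On good cells, $z$ is a polynomial, so $v=I^{(k)}\bar y$ and Lemma 4.3 applies. On a bad parent cell, $\bar y-v=\zeta-I^{(k)}\zeta$. This interpolation takes place on a shape regular cell, so $\bar y-v$ obeys the same bound as $\zeta$ in (8). With (3) we obtain
$$\|\bar y-v\|_{H^1(\Omega_{\rm bad})}\le ch_{\rm bad}^{3/2}\delta,\qquad\|\bar y-I_h\bar y\|_{L^2(\Omega_{\rm bad})}\le ch_{\rm bad}^{5/2}\delta.$$
Since $\bar p\in W^{4,\infty}$ near $\Gamma$, we also have
$$\|\bar p-I^{(k)}\bar p\|_{H^1(\Omega_{\rm bad})}\le ch_{\rm bad}^{7/2},\qquad\|\bar p-I_h\bar p\|_{L^2(\Omega_{\rm bad})}\le ch_{\rm bad}^{9/2}.$$
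All remaining contributions to $\eta$ are $O(h^{k+1})$ by (3) and Lemma 4.3. □

### 4.4 Cancellation on shape regular meshes

In this subsection, $\mathcal T=\mathcal T^0$ and (R) holds. We fix a coarse triangulation of $\Omega$. On each of its *macro triangles* $K$, we use affine coordinates in which $K=\{x_1,x_2\ge0,\ x_1+x_2\le1\}$.

A *pattern* is a fixed triangulation of the unit square, continued periodically. Let $\mathcal U_\varepsilon$ be a triangulation of $\Omega$ which agrees on each $K$ with the pattern scaled by $\varepsilon$. Uniform red refinement produces such meshes. So does uniform newest vertex bisection, with four or eight triangles per square according to the parity of the generation.

We call $\mathcal T$ *periodic at the kinks* if $h_{\rm bad}\sim\varepsilon$ and the bad cells are exactly the cells of $\mathcal U_\varepsilon$ which meet $\Gamma$.

Let $\langle s\rangle:=\operatorname{dist}(s,\mathbb Z)$ and $e(s):=\exp(2\pi\mathrm is)$. For a compact interval $J$ and $\gamma\in C^2(J)$, we consider the condition
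$$\sum_{m\ge1}m^{-3/2}A_m<\infty,\qquad A_m:=\sup_{\lambda>0}\frac{|\{s\in J:\langle m\gamma'(s)\rangle\le\lambda\}|}{\lambda}.\tag9$$
We call $K$ *non-resonant* if $\Gamma\cap K$ is covered by finitely many closed arcs of $\Gamma$, each of which is a graph $x_2=\gamma(x_1)$ or $x_1=\gamma(x_2)$ satisfying (9). Subarcs inherit (9), so the arcs may be taken with disjoint interiors.

**Lemma 4.5.** *If the curvature of $\Gamma$ vanishes nowhere, every triangle is non-resonant. Without any condition on the curvature, a triangle is non-resonant for almost every choice of its two edge vectors.*

*Proof.* Suppose that $|\gamma''|\ge c_0>0$. The range of $m\gamma'$ meets $O(m)$ of the intervals $[l-\lambda,l+\lambda]$ with $l\in\mathbb Z$ and $\lambda\le1/2$. Each has a preimage of length at most $2\lambda/(c_0m)$. Hence $A_m\le c$, and (9) holds.

For general $\gamma$, let $A_m(b)$ belong to the function $\gamma(s)-bs$. Up to a constant, this is the Hardy–Littlewood maximal function of a measure of mass $|J|$ on $\mathbb R/\mathbb Z$, evaluated at $mb$. The weak type $(1,1)$ inequality gives $\int_0^1A_m(b)^{3/4}\,\mathrm db\le c$. Thus
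$$\int_0^1\Big(\sum_mm^{-3/2}A_m(b)\Big)^{3/4}\mathrm db\le c\sum_mm^{-9/8}<\infty.$$
By periodicity, (9) holds for almost every $b\in\mathbb R$.

Let $a_1,a_2$ be the rows of the linear part of the coordinate map. If an arc is a graph over $x_1$, then replacing $a_2$ by $a_2-ba_1$ replaces $\gamma(s)$ by $\gamma(s)-bs$, up to a constant. By Fubini's theorem, the maps for which a given arc is such a graph and violates (9) form a null set. The same holds for graphs over $x_2$. It remains to apply this to the countably many arcs whose endpoints have rational arc length parameters. □

The next lemma is a form of van der Corput's second derivative test which allows inflection points. Its proof follows the Kusmin–Landau argument, cf. Graham and Kolesnik [1991].

**Lemma 4.6.** *Let $m\ge1$ and $s_n=\varepsilon(n+\theta)$. Let $n$ run through consecutive integers with $[s_n,s_{n+1}]\subset J$. Then*
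$$\Big|\sum_ne\big(m\gamma(s_n)/\varepsilon\big)\Big|\le c\,(1+A_m)\,(m/\varepsilon)^{1/2},$$
*where $c$ depends only on $|J|$ and $\max|\gamma''|$.*

*Proof.* Let $\rho=(m\varepsilon)^{1/2}$. If $\rho\ge1$, it suffices to count the terms. Otherwise, put $F_n=m\gamma(s_n)/\varepsilon$ and $\tau_n=F_{n+1}-F_n$. We have $|\tau_n-m\gamma'|\le c\rho^2$ on $[s_n,s_{n+1}]$. Therefore
$$|\tau_{n+1}-\tau_n|\le c\rho^2,\qquad\#\{n:\langle\tau_n\rangle\le\lambda\}\le cA_m\lambda/\varepsilon\quad\text{for }\lambda\ge\rho.\tag{10}$$
Define $\chi(\tau)=\min\{1,(\langle\tau\rangle/\rho-1)_+\}$ and $H(\tau)=\chi(\tau)/(e(\tau)-1)$, with $H=0$ where $\chi=0$. Then $|H|\le c/\rho$ and $|H'(\tau)|\le c\max\{\langle\tau\rangle,\rho\}^{-2}$. Furthermore,
$$e(F_n)=(1-\chi(\tau_n))\,e(F_n)+H(\tau_n)\big(e(F_{n+1})-e(F_n)\big).$$
Summation by parts bounds the sum by
$$\#\{n:\langle\tau_n\rangle\le2\rho\}+\frac c\rho+c\sum_n\frac{\rho^2}{\max\{\langle\tau_n\rangle,\rho\}^2}.$$
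We split the last sum dyadically and use (10). The result is at most $c(A_m\rho/\varepsilon+1/\rho)$, and $1/\rho\le\rho/\varepsilon=(m/\varepsilon)^{1/2}$. □

**Theorem 4.7.** *Let (R) hold, let $\mathcal T$ be periodic at the kinks, and let all macro triangles be non-resonant. Then $\kappa\le c\,h_{\rm bad}^{5/2}$.*

*Proof.* Let $w$ and $w_h$ be as in Section 4.1. For each bad cell we fix $x_T\in T\cap\Gamma$. Since $\bar u$ is Lipschitz, $|E_T(\bar u)|\le c\varepsilon^3$. By (3), (4) and the embedding $H^2(\Omega)\hookrightarrow C^{0,1/2}(\bar\Omega)$,
$$\sum_{T\in\mathcal T_{\rm bad}}\big|E_T\big(\bar u\,(w_h-w(x_T))\big)\big|\le c\varepsilon\big(\varepsilon^{1/2}h^2+\varepsilon^{3/2}\big)\le c\varepsilon^{5/2}.$$
It remains to bound $\Sigma:=\sum w(x_T)E_T(\bar u)$. We may restrict this sum to the cells of one macro triangle $K$ whose points $x_T$ lie on one of the arcs. We work in the coordinates of $K$, which changes $E_T$ by a constant factor. After exchanging the coordinates if necessary, the arc is $x_2=\gamma(x_1)$, $x_1\in J$, and $g=t$ on it.

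Put $z_n=(n\varepsilon,\gamma(n\varepsilon))$ and sort the cells into the columns $[n\varepsilon,(n+1)\varepsilon]\times\mathbb R$. Each column contributes a bounded number of cells.

*Step 1: exceptional columns.* Fix a large constant $C$. We call $n$ regular if $\operatorname{dist}(n\varepsilon,\mathbb R\setminus J)\ge C\varepsilon$ and the three functions $x_1$, $x_2$, $1-x_1-x_2$ are at least $C\varepsilon$ at $z_n$. A regular column contributes exactly those of its pattern cells which meet the arc. Any other contributing column is within distance $c\varepsilon$ of an end of $J$, or one of the three functions is $O(\varepsilon)$ at $z_n$.

Along the arc, these functions have the derivatives $1$, $\gamma'$ and $-1-\gamma'$. Since $A_1<\infty$, we have $\gamma''\ne0$ wherever $\gamma'$ is an integer. Thus each function has finitely many intervals of monotonicity, and the regular indices form a bounded number of runs.

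The derivative of each function is smaller than $\varepsilon^{1/2}$ in modulus only on a set of measure at most $A_1\varepsilon^{1/2}$. By piecewise monotonicity, the function itself is $O(\varepsilon)$ only on a set of measure $O(\varepsilon^{1/2})$. Hence there are $O(\varepsilon^{-1/2})$ exceptional columns, and they contribute $O(\varepsilon^{5/2})$.

*Step 2: a straight kink in one column.* Let $\theta^j$ and $\omega_j$ be the nodes and weights of the composite rule on the unit square. Let $E_\square$ be its error functional. For $\ell(x)=x_2-\sigma x_1$, define
$$\Phi(s,\sigma):=\sum_{T\subset[0,1]\times\mathbb R}E_T\big((\ell-s)_+\big),$$
where $T$ runs through the unscaled pattern. This is the periodization of $\varphi(s)=E_\square((\ell-s)_+)$.

Since the rule is exact on $P_2$, the continuous function $\varphi$ has compact support and $\int\varphi=E_\square(\ell^2/2)=0$. For an integer $m\ne0$, two integrations by parts give
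$$\int\varphi(s)e(-ms)\,\mathrm ds=-\frac{E_\square(e(-m\ell))}{4\pi^2m^2}=\frac1{4\pi^2m^2}\sum_j\omega_j\,e(-m\ell(\theta^j)).$$
Consequently,
$$\Phi(s,\sigma)=\sum_j\omega_jB(s+\sigma\theta_1^j-\theta_2^j),\qquad B(s):=\sum_{m\ne0}\frac{e(ms)}{4\pi^2m^2}.\tag{11}$$
On $[0,1]$ we have $B(s)=\frac12(s^2-s+\frac16)$, so $B$ is Lipschitz.

*Step 3: regular columns.* Within distance $c\varepsilon$ of $z_n$,
$$g(x)-t=\partial_2g(z_n)\big(x_2-\gamma(n\varepsilon)-\gamma'(n\varepsilon)(x_1-n\varepsilon)\big)+O(\varepsilon^2).$$
Replacing $g-t$ by this linearization changes $E_T(\bar u)$ by $O(\varepsilon^4)$. A cell which meets the tangent but not the arc has a linearized error $O(\varepsilon^4)$, because the linearization has one sign on it up to $O(\varepsilon^2)$. A cell which misses the tangent has no linearized error. Since $\bar u=t\pm(\pm(g-t))_+$ near the arc, the errors $E_T(\bar u)$ in column $n$ add up to
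$$\pm\varepsilon^3\,|\partial_2g(z_n)|\,\Phi\big(\gamma(n\varepsilon)/\varepsilon,\gamma'(n\varepsilon)\big)+O(\varepsilon^4).$$
The sign depends only on $t$.

Replacing $w(x_T)$ by $w(z_n)$ costs $O(\varepsilon^{5/2})$ in total. With $v_n=w(z_n)|\partial_2g(z_n)|$, formula (11) and the Lipschitz continuity of $B$ yield
$$\Sigma=\pm\varepsilon^3\sum_j\omega_j\sum_{n\text{ regular}}v_n\,B\Big(\frac{\gamma(\varepsilon(n+\theta_1^j))}\varepsilon-\theta_2^j\Big)+O(\varepsilon^{5/2}).$$
The trace of $w\in H^2(\Omega)$ is bounded in $H^1$ of the arc. Hence $(v_n)$ is bounded and has bounded variation, uniformly in $f$ and $\varepsilon$. We insert the series for $B$, sum by parts on each run, and apply Lemma 4.6. This gives
$$|\Sigma|\le c\,\varepsilon^{5/2}\sum_{m\ge1}m^{-3/2}(1+A_m),$$
and (9) completes the proof. □

## 5 Convergence orders for the control problem

Inserting Lemma 4.3 and Theorems 4.4 and 4.7 into Lemma 4.1 gives our main result.

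**Theorem 5.1.** *Let the element satisfy the assumptions of Section 3, and let the meshes satisfy those at the beginning of Section 4.*

*(a) If $\bar p$ is Lipschitz continuous, then*
$$\mathrm{err}\le c\,(\eta+h_{\rm bad}^2).$$

*(b) Let (R) and (G) hold. If $\mathcal T$ is periodic at the kinks and all macro triangles are non-resonant, then*
$$\mathrm{err}\le c\,(h^{k+1}+h_{\rm bad}^{5/2}).$$

*(c) Let (R) and (G) hold, and let $k\ge4$. If $\mathcal T$ is a layer mesh, then*
$$\mathrm{err}\le c\,\big(h^{k+1}+\delta^2+h\,h_{\rm bad}^{3/2}\,\delta\big).$$

*The same bounds hold for $\|I_h\bar y-\bar y_h\|$ and $\|\tilde y-\bar y_h\|$.*

**Corollary 5.2.** *Let $h_{\rm bad}=h^2$. Under the hypotheses of (b), we have $\mathrm{err}\le c\,h^{\min\{k+1,5\}}$. Under the hypotheses of (c), and for $\delta\le ch^4$, we have*
$$\mathrm{err}\le c\,h^{\min\{k+1,8\}}.$$

**Remark 5.3.** In the setting of Rösch and Wachsmuth [2017], we have $\mathcal T=\mathcal T^0$ and $\bar p,y_d\in H^{k+1}(\Omega)$. The Bramble–Hilbert lemma then gives
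$$\eta\le c\big(h^{k+1}+h\|\bar y-I_h\bar y\|_{H^1(\Omega)}+\|\bar y-I_h\bar y\|\big).$$
Both interpolation errors also enter their proof. Thus (a) removes the logarithm without assumption (R). For their quadratic and cubic elements, (b) gives the full orders three and four already with $h_{\rm bad}=h^{6/5}$ and $h_{\rm bad}=h^{8/5}$.

**Remark 5.4.** The theorem concerns exact solutions of (P$_h$). Thin subcells may impair the conditioning of the stiffness matrix, which we do not study. We also do not claim that eight is the highest order attainable with straight triangles.

## 6 Construction of the meshes

The meshes of Corollary 5.2 can be found without knowing $\Gamma$. For this we need a pointwise estimate.

**Lemma 6.1.** *Let $k\ge3$, let (R) and (G) hold, and let $\mathcal T=\mathcal T^0$ with $\min_Th_T\ge h^{k+1}/c$. Then*
$$\|\bar p-\bar p_h\|_{L^\infty(\Omega)}\le c\,(h^{k-1/2}+h_{\rm bad}^2).$$

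*Proof.* An inverse estimate and the embedding $H^1(\Omega)\hookrightarrow L^{4(k+1)}(\Omega)$ give $\|v\|_{L^\infty(\Omega)}\le ch^{-1/2}\|v\|_{H^1(\Omega)}$ on $V_h$. Applying this to $w_h-w_1$ in (4), we find $\|S_hf\|_{L^\infty(\Omega)}\le c\|f\|$. Now
$$\bar p_h-R_h\bar p=S_h(I_hy_d-y_d+\bar y-\bar y_h).$$
By Theorem 5.1(a) and Lemma 4.3, this function is uniformly bounded by $c(h^{k+1}+h_{\rm bad}^2)$. Finally,
$$\|\bar p-R_h\bar p\|_{L^\infty(\Omega)}\le\|\bar p-I^{(k)}\bar p\|_{L^\infty(\Omega)}+ch^{-1/2}\|\bar p-I^{(k)}\bar p\|_{H^1(\Omega)}\le ch^{-1/2}(h^k+h_{\rm bad}^{7/2}),$$
by Lemma 4.3 and the $W^{4,\infty}$ regularity near $\Gamma$. Since $h_{\rm bad}\le h$, the claim follows. □

We use newest vertex bisection with conforming closure, starting from a compatibly labeled macro mesh. Two properties are needed, see Binev et al. [2004], Stevenson [2008].

- The number of new cells is at most a constant times the total number of marked cells.
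- A cell created by marking $T$ is at most one generation finer than $T$. Its distance from $T$ is at most a constant times its own diameter.

Let $\mu=\min\{k+1,8\}$, and let $L$ be the first generation in which all cells have diameter at most $h^2$.

**Algorithm 1** (with parameters $C_1,C_2\ge1$)

1. Bisect the cells with $h_T>h$ or $h_T>h\max\{r_T,h^{k+1}\}^{k/(k+1)}$ until none is left. Solve (P$_h$) and put $g_1=\bar p_h/\alpha$.
2. Let $Z=\bigcup_t\{|g_1-t|\le C_1h^2\}$. Bisect the cells of generation less than $L$ which meet $Z$ until none is left. Solve (P$_h$) and put $g_2=\bar p_h/\alpha$.
3. Form the layer mesh for $\psi=I^{(1)}g_2$ and $\delta=C_2h^{\mu/2}$. Solve (P$_h$) on this mesh.

**Theorem 6.2.** *Let $k\ge4$ and let (R) hold. Choose first $C_1$ and then $C_2$ sufficiently large, independently of $h$. For small $h$, all three meshes have $O(h^{-2})$ cells, and the solution of step 3 satisfies*
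$$\mathrm{err}\le c\,h^{\min\{k+1,8\}}.$$
*If all macro triangles are non-resonant, the solution of step 2 satisfies $\mathrm{err}\le c\,h^5$.*

*Proof.* Consider one generation in step 1, with diameters comparable to $d$. If $d\ge h/c$, it has $O(d^{-2})$ cells. Otherwise a marked cell has $h_T>h^{k+1}$ and lies within distance $c(d/h)^{1+1/k}$ of a corner. There are $O(1+h^{-2}(d/h)^{2/k})$ such cells. Summation over the generations gives $O(h^{-2})$ marked cells.

By the second closure property, all diameters are at least $h^{k+1}/c$, and those near $\Gamma$ are at least $h/c$. We declare the cells which meet $\Gamma$ to be bad and apply Lemma 6.1 with $h_{\rm bad}=h$. For large $C_1$, this gives $|g-g_1|\le C_1h^2/2$.

Hence $Z$ contains $\Gamma$ and lies within distance $ch^2$ of it. In step 2, a generation of diameter $d$ therefore contains $O(1/d)$ marked cells. Their total number is again $O(h^{-2})$. The closure creates no cell beyond generation $L$, so all final cells which meet $Z$ have generation exactly $L$. If the cells which meet $\Gamma$ are declared bad, the mesh is periodic at the kinks with $h_{\rm bad}=h^2$. Theorem 5.1(b) gives the claim on step 2. Whether or not the macro triangles are non-resonant, Lemma 6.1 gives
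$$|g-g_2|\le c(h^{k-1/2}+h^4)\le ch^{\mu/2}.$$

For step 3, we declare all cells which meet $Z$ to be bad. On these cells,
$$|\psi-g|\le\|g-g_2\|_{L^\infty(\Omega)}+ch^4\le\delta$$
for large $C_2$. Since $5\le\mu\le8$, we have $\delta\ge h^4$ and $\delta=o(h^2)$. On a good cell, $|g-t|\ge C_1h^2/2$. Thus $g_2-t$ has one sign there and exceeds $\delta$ in modulus, and the same holds for its linear interpolant. This verifies (7). The cuts increase the number of cells by a bounded factor, and Theorem 5.1(c) yields
$$\mathrm{err}\le c(h^{k+1}+\delta^2+h^4\delta)\le ch^\mu.\qquad\square$$

For $k\ge7$, the accuracy with $N$ cells is thus $O(N^{-4})$, compared with the earlier bound $O(N^{-2}(\ln N)^{1/2})$.

## 7 An example

We finally show that the exponent in Theorem 5.1(b) cannot be raised. Let $\Omega=(0,1)^2$ be divided into two macro triangles by the line $x_1+x_2=1$. We fix an element as in Section 3 and one of the refinement patterns of Section 4.4, and we let $\varepsilon=2^{-l}$.

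**Theorem 7.1.** *There are data with $y_d\in C^\infty(\bar\Omega)$ for which (R) holds, $\Gamma$ is a circle, and the following is true. For some $c_0>0$ and infinitely many $l$, every mesh which is periodic at the kinks satisfies*
$$\|I_h\bar u-\bar u_h\|_{M_L}+\|\bar y-\bar y_h\|\ge c_0\,\varepsilon^{5/2}-c\,h^{k+1}.$$

For this problem, the order is therefore exactly $5/2$ on uniform meshes for every $k\ge2$. Here the upper bound follows from Lemma 4.1 and Theorem 4.7, since the solution constructed below is smooth at the corners and $\eta\le ch^3$. For $k\ge5$, the order $5$ of Corollary 5.2 is exact as well.

*Proof. Step 1: the data.* Let $\alpha=1$ and $u_a=0$. Near the radius $1/8$, let $P$ solve the radial ordinary differential equation
$$(1-\Delta)^2P+P_+=0,$$
with $P=P''=P'''=0$ and $P'=-1$ at $1/8$. We continue $P$ smoothly, so that it is positive for smaller radii, negative for larger ones, and constant near $0$ and beyond $3/16$. Take $u_b>\max P$. For $x_0\in D:=[1/4,5/16]^2$, define
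$$\bar p=P(|\cdot-x_0|),\qquad\bar u=\bar p_+,\qquad\bar y=S\bar u,\qquad y_d=\bar y+(1-\Delta)\bar p.$$
Then (1) holds. The function $(1-\Delta)y_d=\bar u+(1-\Delta)^2\bar p$ is smooth, and it is constant near $\partial\Omega$. Since $\partial_ny_d=0$, even reflection shows $y_d\in C^\infty(\bar\Omega)$. Lemma 4.2 gives (R). The support of $\bar u$ lies inside the lower macro triangle.

*Step 2: the quadrature error on $\mathcal U_\varepsilon$.* The distribution $\Delta\bar u$ is the arc length measure on $\Gamma$ plus a smooth function restricted to the disc. The Fourier transform of the second part is $O(|\xi|^{-3/2})$. By the asymptotics of the Bessel function $J_0$, the Fourier transform of $\bar u$ is $e(-\xi\cdot x_0)U(|\xi|)$, where
$$U(\lambda)=-c_1\lambda^{-5/2}\cos\big(\tfrac\pi4\lambda-\tfrac\pi4\big)+O(\lambda^{-7/2}),\qquad c_1>0.$$
Poisson's summation formula gives
$$X_\varepsilon(x_0):=\sum_{T\in\mathcal U_\varepsilon}E_T(\bar u)=-\sum_{m\in\mathbb Z^2\setminus\{0\}}W_m\,U(|m|/\varepsilon)\,e(-m\cdot x_0/\varepsilon),\qquad W_m:=\sum_j\omega_je(m\cdot\theta^j).$$
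In particular, $|X_\varepsilon|\le c\varepsilon^{5/2}$ on $D$.

The weights are nonnegative and sum to one. By Dirichlet's simultaneous approximation theorem, there is $m=(m_1,0)$ with $m_1\ge1$ and $W_m\ne0$. For $l\ge4$, the number $m_1/\varepsilon$ is a multiple of $8$, and $D$ is a union of periods of $X_\varepsilon$. Parseval's identity therefore yields
$$\int_D\varepsilon^{-5}|X_\varepsilon|^2\,\mathrm dx_0\ge c_2>0$$
for large $l$. The integrands are uniformly bounded. By the reverse Fatou lemma, we can fix $x_0\in D$ with $\limsup_{l\to\infty}\varepsilon^{-5/2}|X_\varepsilon(x_0)|>0$.

*Step 3: the error of the scheme.* The meshes $\mathcal T$ and $\mathcal U_\varepsilon$ share the cells which meet $\Gamma$. All their other cells satisfy $|E_T(\bar u)|\le ch^{k+1}|T|$. Testing both state equations with $v=1$, we obtain
$$\int_\Omega(\bar y-\bar y_h)\,\mathrm dx-Q(\bar u-\bar u_h)=\sum_{T\in\mathcal T}E_T(\bar u)=X_\varepsilon(x_0)+O(h^{k+1}).$$
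The Cauchy–Schwarz inequality for the two terms on the left proves the theorem. □
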